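# Treewidth and the Limits of Learning in Asymmetric Shortest Path Interdiction

Claude

*Autonomous unpublished manuscript*

We study a Leader who repeatedly blocks at most $k$ of the $m$ arcs of a network. She earns a known profit on the path chosen by a myopic Follower, whose arc costs are fixed but unknown to her. The Greedy and Best-Case policies of Borrero, Prokopyev and Sauré come with an exponential bound on the number of periods needed to reach an optimal decision. We determine at which treewidth this bound can be made polynomial. Define the *width* of a network as its treewidth after the source is joined to the sink, and suppose that the Leader observes each path used and the costs of its arcs. At width two, the best worst-case number of periods is $\Theta(m)$. At width three it is $O(km^2)$, and it is $\Theta(m^2)$ for every fixed $k\ge2$. At width four, with $k$ proportional to $m$, every policy needs $2^{\Omega(m)}$ periods, even if it is randomized or seeks only an approximate solution. Greedy and Best-Case policies need $2^{\Omega(m)}$ periods already at width two, on instances that another policy solves in two periods.

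## 1. Introduction

**Motivation.** A border patrol closes roads, observes the route that a smuggler takes, and closes different roads the next day. The smuggler minimizes travel cost, while the patrol wants him on a route where detection is likely. With known costs this is the asymmetric shortest path interdiction problem (ASPI) of Bayrak and Bailey (2008). With unknown costs, a policy is judged by its *time stability*: the first period from which all of its decisions are optimal.

In the max-min setting the Leader's profit equals the Follower's cost. There, time stability is linear in the number of arcs when the Leader sees the Follower's path (Borrero et al. 2016, 2019). If she sees only its total cost, greedy policies can take exponentially long (Yang et al. 2021).

The asymmetric setting was studied by Borrero et al. (2022), henceforth BPS22, with ASPI as the main application. Their Theorem 2 bounds the time stability of Greedy and Best-Case policies by the number of inequivalent Leader decisions, which is exponential in general. Their experiments show roughly linear behavior. They ask whether the bound is tight, and whether their policies are worst-case optimal.

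Exponential lower bounds are known for learning in other leader-follower models (Peng et al. 2019, Zhao et al. 2023). These rest on freely designed payoffs and do not transfer to ASPI. An interdictor can always leave arcs open, and the Follower then tends to reveal cheap routes on her behalf.

**Research goal.** We ask how far the guarantee of BPS22 can be improved for ASPI, by any policy, and how the answer depends on the network.

**Contribution.** First, we give a lower bound for all policies. On networks of width four, with a cardinality budget, interval uncertainty and the richest feedback of BPS22, the Leader may earn nothing for $2^{m/154}-1$ periods. So the bound of BPS22 is tight up to a constant factor in the exponent.

Second, we show that four is the smallest width at which this can happen. The table gives the worst-case time stability under Value-Perfect feedback and a budget of at most $k$ arcs.

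| Width | Lower bound, all policies | Upper bound |
|---|---|---|
| 2 | $\Omega(m-k)$ | $3m-1$ |
| 3 | $\Omega((m-k)^2)$, for $k\ge2$ | $O(km^2)$ |
| 4 | $2^{m/154}$, for $m=154n$, $k=9n$ | $2^m$ (BPS22) |

Third, we show that Greedy and Best-Case policies are exponentially worse than the best policy at widths two and three.

All bounds count periods. We make no claim about the time needed to compute the policies.

Our policies borrow the accounting of Borrero et al. (2016, 2019), in which each surprise reveals a new arc or a new dimension. The counting argument in Lemma 1 is a standard adversary argument (see Angluin 1988). Path splicing is familiar from work on replacement paths (see Vassilevska Williams et al. 2022). Series-parallel decompositions have been used for interdiction with known costs (Bazgan et al. 2019). To our knowledge, the hard networks, the exploration rules and the covering result in Lemma 2 are new.

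**Structure of the paper.** Section 2 gives the model and Section 3 the lower bounds. Section 4 treats Greedy and Best-Case policies, Section 5 gives the upper bounds, and Section 6 concludes. Proofs are in Appendix A.

## 2. Problem Formulation

**Overview.** Let $G=(V,A)$ be a directed network with $N$ nodes, none isolated, and $m$ arcs. Parallel arcs are allowed. The source is $s$ and the sink is $t$. Paths are simple, and $P[u,v]$ denotes the part of a path $P$ from $u$ to $v$.

In each period of an unbounded horizon, the Leader blocks a set of arcs $x\in X$, which we call a *plan*. The family $X$ is closed under taking subsets. Each plan has at most $k$ arcs and leaves an $s$–$t$ path. Under a *cardinality budget*, $X$ consists of all sets of at most $k$ arcs.

**The Follower's response.** The Follower has a fixed cost vector $\boldsymbol c$, under which every directed cycle has positive cost. The Leader knows only that $\boldsymbol c\in\mathcal U^1$. She knows her own profit vector $\boldsymbol d$. The Follower takes a minimum-cost $s$–$t$ path $P$ in $G-x$, breaking ties in her favor, and she earns $d(P)$.

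We define the *length* of a path as the pair
$$\ell(P)=(c(P),-d(P)),$$
and compare lengths lexicographically. The response is then a shortest path of $G-x$. We write $\zeta(x)$ for its length. Any remaining ties are broken arbitrarily in our upper bounds, and by a fixed order on paths in our lower bounds.

**Feedback.** We use the three types of feedback considered in BPS22.

(i) **Standard:** the Leader observes $\zeta(x)$.

(ii) **Response-Perfect:** she also observes the path.

(iii) **Value-Perfect:** she also observes the path and the cost of each of its arcs.

**Performance.** Let $\tilde w^*$ be the largest profit of a plan under $\boldsymbol c$. The time stability $\tau$ is the first period from which the Leader always earns $\tilde w^*$. For $\alpha\ge1$ and nonnegative profits, the $\alpha$-time-stability is defined in the same way with target $\tilde w^*/\alpha$.

**Width.** The *width* of $G$ is the treewidth of its underlying undirected graph with the edge $st$ added.

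**Remark 1.** BPS22 require exactly $k$ arcs to be blocked. Our lower bounds hold unchanged under that rule, and our upper bounds grow by a factor of at most $k+1$.

Indeed, feasibility forces $s$ to have at least $k+1$ outgoing arcs. To imitate a smaller plan $x$, choose a set $J$ of $k+1-|x|$ such arcs outside $x$. Play $x\cup(J\setminus\{a\})$ for each $a\in J$. A path contains at most one arc of $J$, so the shortest of these responses is a shortest path of $G-x$. ■

## 3. Lower Bounds for Arbitrary Policies

The instances in this section have a cardinality budget and a designated set of *uncertain* arcs. The profit is 1 on each uncertain arc and 0 elsewhere. We specify cost vectors $\boldsymbol c^1,\dots,\boldsymbol c^Q$ that differ only on uncertain arcs, and take $\mathcal U^1$ to be the smallest box containing them.

**Definition 1.** The instance *hides $Q$ plans* if there are distinct plans $x^1,\dots,x^Q$, each with exactly $k$ arcs, such that the following holds under each $\boldsymbol c^i$. Plan $x^i$ has positive profit, and for every other plan $x$, no minimum-cost path of $G-x$ uses an uncertain arc.

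**Lemma 1.** *Suppose that an instance hides $Q$ plans and that feedback is of any of the three types. For every deterministic policy there is an $i$ such that, under $\boldsymbol c^i$, the first positive profit occurs no earlier than period $Q$. For every randomized policy there is an $i$ such that the expectation of this period is at least $(Q+1)/2$.*

The same bounds therefore apply to time stability, and to $\alpha$-time-stability for every $\alpha$.

**Example 1 (Width two).** Place $n$ triples of parallel arcs in series. Each triple has an arc of cost 1, an arc of cost 3 and an uncertain arc. Under $\boldsymbol c^i$, the uncertain arc costs 2 in triple $i$ and 4 in the other triples. Add $k-1$ *padding* arcs from $s$ to $t$, each of cost 0. ■

**Example 2 (Width three).** Take nodes $a_1,\dots,a_n,b_1,\dots,b_n,y,h$, and write $a_0=s$, $b_0=t$ and $a_{n+1}=b_{n+1}=y$. The arcs are:

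- chain arcs $a_i\to a_{i+1}$ and $b_{i+1}\to b_i$ of cost 0, for $0\le i\le n$;
- arcs $a_i\to y$ and $y\to b_i$ of cost $3n-i$, for $0\le i\le n$, with three copies each when $i=0$;
- uncertain arcs $a_i\to h$ and $h\to b_i$, for $1\le i\le n$;
- $k-2$ padding arcs from $s$ to $t$, of cost 0.

Under $\boldsymbol c^{ij}$, arc $a_i\to h$ costs $3n-i-\frac14$ and arc $h\to b_j$ costs $3n-j-\frac14$. All other uncertain arcs cost $7n$. ■

**Example 3 (Width four).** Let $k=9n$ and $\lambda=2n+1$. Take nodes $w_0=s,w_1,\dots,w_{2n}=t$. For $1\le i\le2n$, *cell* $i$ has further nodes $a_i,b_i,g_i,h_i,p_i,q_i$ and the following arcs.

| Arcs | Copies of each | Cost |
|---|---|---|
| $s\to a_i$, $\;b_i\to t$ | 2 | $0$ |
| $g_i\to h_i$ | 4 | $0$ |
| $p_i\to q_i$ | 1 | $0$ |
| $a_i\to p_i$, $\;q_i\to b_i$ | 10 | $-\lambda$ |
| $a_i\to g_i$, $\;h_i\to b_i$ | 10 | $-3\lambda$ |
| $s\to g_i$, $\;h_i\to t$ | 10 | $\lambda$ |
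| $h_i\to g_{i+1}$, for odd $i$ only | 10 | $-4\lambda$ |
| $w_{i-1}\to p_i$, $\;q_i\to w_i$ | 1 | $1$ |
| $f_i\colon w_{i-1}\to w_i$ (uncertain) | 1 | $2$ or $5$ |

Cells $2j-1$ and $2j$ form a *pair*. Let $S$ be a set containing exactly one cell of each pair. Under $\boldsymbol c^S$, arc $f_i$ costs 2 if $i\in S$, and 5 otherwise. ■

In Example 3, each pair contains cheap paths on which the Leader earns nothing. Blocking all of them takes her whole budget and can be done in exactly $2^n$ ways. If she leaves one open, the Follower avoids every uncertain arc. So she cannot test a part of $S$ without guessing all of it.

**Theorem 1.** *For every $n\ge1$, the networks above are acyclic and have the following properties.*

(i) *For $k\ge1$, Example 1 has width at most two and $3n+k-1$ arcs, and it hides $n$ plans.*

(ii) *For $k\ge2$, Example 2 has width at most three and $6n+k+6$ arcs, and it hides $n^2$ plans.*

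(iii) *Example 3 has width at most four and $154n$ arcs, and it hides $2^n$ plans.*

**Remark 2.** Negative costs are only a convenience. Number the nodes in topological order, and add $C(j-i)$ to every arc from node $i$ to node $j$. All $s$–$t$ paths gain the same amount. For large $C$, all costs are positive and the uncertainty intervals are arbitrarily narrow relative to the costs. ■

## 4. Greedy and Best-Case Policies

A Greedy and Best-Case policy maximizes profit jointly over the plans and the cost vectors in the current uncertainty set. It continues until some observed profit matches this maximum. Under the *full update* of BPS22, the uncertainty set keeps exactly those vectors that agree with the observations.

These policies have time stability at most $|X|\le2^m$, so by Theorem 1(iii) their worst case over all networks is within a constant power of the best possible. On narrow networks they are far from optimal.

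**Example 4.** Let $k=n$. Join $s$ to $t$ by $n+1$ arcs of cost $2^n$ and profit 0, and by one further branch. The branch starts with an arc of profit 1 and unknown cost $\gamma\in[1,2^n]$. It continues with $n$ pairs of parallel arcs in series. In pair $i$, one arc has cost and profit 0, and the other has cost and profit $2^{i-1}$. The network has width two and $m=3n+2$ arcs. ■

**Proposition 1.** *In Example 4, under any of the three types of feedback, some policy has $\tau\le2$ for every $\gamma$. When $\gamma=2^n$, every Greedy and Best-Case policy with the full update has $\tau\ge2^n$.*

## 5. Polynomial Time Stability up to Width Three

The two policies below learn $\zeta(x)$ for every $x\in X$ and then play a best plan forever. They use no information about $\mathcal U^1$, and they know when learning is complete.

Each policy maintains an estimate $\hat\zeta(x)\ge\zeta(x)$, with $\hat\zeta(x)=\infty$ allowed, that never increases. A plan is *settled* if $\hat\zeta(x)=\zeta(x)$. A settled plan stays settled. Playing a plan settles it and shows whether it was already settled.

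### 5.1. Width two

Delete the arcs that lie on no $s$–$t$ path. At width two, the remaining network is built from single arcs by binary series and parallel compositions with terminals $s$ and $t$ (Duffin 1965, Eppstein 1992). Let $H_1,H_2,\dots$ be the subnetworks created by parallel compositions, each listed before those it contains. We identify a subnetwork with its set of arcs.

Let $L$ be the linear span of the incidence vectors of the paths observed so far. The Leader knows the length of every path in $L$. Let $\hat\zeta(x)$ be the least length of a path in $L$ that avoids $x$.

**Definition 2.** The policy first plays $\emptyset$. In stage $j=1,2,\dots$, it sets $H=H_j$ and runs the following test for each of the two parts $F$ whose parallel composition is $H$.

> Among the plans $x$ with $x\cap F=\emptyset$ and $\hat\zeta(x\setminus H)<\infty$, play one that maximizes $\hat\zeta(x)-\hat\zeta(x\setminus H)$. Repeat, with updated estimates, until the plan played was already settled.

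**Theorem 2.** *Suppose that $G$ has width at most two and that feedback is Response-Perfect or Value-Perfect. Then the policy of Definition 2 has $\tau\le3m-1$.*

**Remark 3.** Standard feedback does not suffice. Take $2k$ parallel arcs of profit 0, of which an unknown $k$ cost 1 and the rest cost 3. Add a parallel arc of cost 2 and profit 1. Every plan but one returns cost 1 and profit 0, so a deterministic policy needs $\binom{2k}{k}$ periods in the worst case. ■

### 5.2. Width three

Suppose that a plan is unsettled but its proper subsets are settled. We show in Appendix A that each of its arcs then lies on an $s$–$t$ path that avoids the unexplored middle part of a shortest response. This lets the Leader test many possible middle parts at once.

**Definition 3.** A *window* is a triple $(u,v,F)$ with $u,v\in V$ and $F\subseteq A$. Let $P$ be an $s$–$t$ path, and let $M$ be a subpath of $P$ with at least one arc. The window *covers* $(P,M)$ if:

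- (W1) $u$ and $v$ lie on $P$, and $M\subseteq P[u,v]\subseteq F$;
- (W2) no arc of $F$ lies on an $s$–$t$ path that avoids the arcs and interior nodes of $M$.

A network of width three can have exponentially many paths, but few windows suffice.

**Lemma 2.** *If $G$ has width at most three, then some family $\mathcal W$ of at most $m+144N^2$ windows covers every pair $(P,M)$.*

Under Value-Perfect feedback, let $K$ be the set of arcs observed so far. Let $D_x(u,v)$ be the least length of a $u$–$v$ path in $K\setminus x$, and set $\hat\zeta(x)=D_x(s,t)$.

**Definition 4.** The policy first plays $\emptyset$. It then makes $k$ passes through $\mathcal W$, running the following test for each window $(u,v,F)$.

> Among the plans $x$ with $x\cap F=\emptyset$, $D_x(s,u)<\infty$ and $D_x(v,t)<\infty$, play one that maximizes
> $$\theta(x)=D_x(s,t)-D_x(s,u)-D_x(v,t).$$
> Repeat, with updated estimates, until the plan played was already settled. Skip the test if no plan qualifies.

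**Theorem 3.** *Suppose that $G$ has width at most three and that feedback is Value-Perfect. Then the policy of Definition 4 has $\tau\le m+k(m+144N^2)+1$.*

Since $N\le2m$, Lemma 1 and Theorems 1 and 3 give the threshold.

**Corollary 1.** *Under Value-Perfect feedback and cardinality budgets, ASPI on networks of width at most $\omega$ admits policies with worst-case time stability polynomial in $m$ if and only if $\omega\le3$.*

## 6. Concluding Remarks

The exponential guarantee of BPS22 cannot be made subexponential for ASPI on general networks, even with randomization or approximation. With Value-Perfect feedback it can be made polynomial up to width three. That improvement requires different policies, because Greedy and Best-Case policies are exponential already at width two.

Three questions remain open. At width three, our bounds differ by a factor of order $k$ when $k\le m/2$. We do not know whether Response-Perfect feedback suffices at that width. We also do not know whether planar networks with a cardinality budget admit polynomial time stability.

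## References

Angluin, D. (1988), 'Queries and concept learning', *Machine Learning* **2**(4), 319–342.

Bayrak, H. and Bailey, M. (2008), 'Shortest path network interdiction with asymmetric information', *Networks* **52**(3), 133–140.

Bazgan, C., Fluschnik, T., Nichterlein, A., Niedermeier, R. and Stahlberg, M. (2019), 'A more fine-grained complexity analysis of finding the most vital edges for undirected shortest paths', *Networks* **73**(1), 23–37.

Bodlaender, H. L. (1998), 'A partial $k$-arboretum of graphs with bounded treewidth', *Theoretical Computer Science* **209**, 1–45.

Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2016), 'Sequential shortest path interdiction with incomplete information', *Decision Analysis* **13**(1), 68–98.

Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2019), 'Sequential interdiction with incomplete information and learning', *Operations Research* **67**(1), 72–89.

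Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2022), 'Learning in sequential bilevel linear programming', *INFORMS Journal on Optimization*, doi:10.1287/ijoo.2021.0063.

Duffin, R. J. (1965), 'Topology of series-parallel networks', *Journal of Mathematical Analysis and Applications* **10**(2), 303–318.

Eppstein, D. (1992), 'Parallel recognition of series-parallel graphs', *Information and Computation* **98**(1), 41–55.

Peng, B., Shen, W., Tang, P. and Zuo, S. (2019), 'Learning optimal strategies to commit to', *Proceedings of AAAI*.

Vassilevska Williams, V., Woldeghebriel, E. and Xu, Y. (2022), 'Algorithms and lower bounds for replacement paths under multiple edge failures', arXiv:2209.07016.

Yang, J., Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2021), 'Sequential shortest path interdiction with incomplete information and limited feedback', *Decision Analysis*, doi:10.1287/deca.2021.0426.

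Zhao, G., Zhu, B., Jiao, J. and Jordan, M. I. (2023), 'Online learning in Stackelberg games with an omniscient follower', arXiv:2301.11518.

## Appendix A: Proofs of the Formal Results

**Proof of Lemma 1.** If $x\ne x^i$, the response under $\boldsymbol c^i$ is the response in the network with the uncertain arcs deleted. Its feedback depends only on $x$.

Fix the policy's random choices and supply it with this feedback. It produces a sequence of plans that does not depend on $i$. Under $\boldsymbol c^i$, it follows this sequence and earns nothing until $x^i$ first appears. The first appearances of $x^1,\dots,x^Q$ occur in distinct periods, or never. Their maximum is therefore at least $Q$, and their average is at least $(Q+1)/2$. Taking expectations gives the randomized claim. ■

**Proof of Theorem 1.** The arc counts follow from the descriptions. In Examples 1 and 2, an unblocked padding arc is cheaper than any path with an uncertain arc. We may therefore assume that all padding arcs are blocked.

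*Part (i).* At most one further arc is blocked. Under $\boldsymbol c^i$, an uncertain arc is used exactly when this is the arc of cost 1 in triple $i$. The network is series-parallel, so its width is at most two.

*Part (ii).* At most two further arcs are blocked. Hence $s$ reaches $y$, and $y$ reaches $t$, each at cost at most $3n$.

Under $\boldsymbol c^{ij}$, only one path through $h$ costs at most $6n$. It follows the chains through $a_i,h,b_j$ and costs $6n-i-j-\frac12>3n$. If either chain is intact, a path through $y$ costs at most $3n$ and is cheaper.

Otherwise the plan blocks $a_{i'}\to a_{i'+1}$ and $b_{j'+1}\to b_{j'}$ for some $i',j'$. The path through $h$ survives exactly when $i'\ge i$ and $j'\ge j$. The best path through $y$ costs $6n-i'-j'$. So the path through $h$ has minimum cost exactly when $(i',j')=(i,j)$, and it is then the only such path.

The bags $\{a_{i-1},a_i,y,h\}$ form one path and the bags $\{b_{i-1},b_i,y,h\}$ form another. Joining their first bags to $\{s,t,y,h\}$ gives a tree decomposition of width three. The order $s,a_1,\dots,a_n,y,h,b_n,\dots,b_1,t$ is topological.

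*Part (iii).* Listing $s$ and then $a_i,p_i,q_i,g_i,h_i,b_i,w_i$ for $i=1,\dots,2n$ gives a topological order. Call the following paths *decoys*:
$$s\,a_ip_iq_ib_i\,t,\qquad s\,a_ig_ih_i\,t,\qquad s\,g_ih_ib_i\,t,\qquad s\,g_ih_ig_{i+1}h_{i+1}\,t\quad(i\text{ odd}).$$
Each decoy costs $-2\lambda$.

*Step 1: if a decoy survives, no minimum-cost path uses an uncertain arc.* Consider a path through $f_i$. Its part before $f_i$ visits only $s$ and nodes of types $a,p,q,w$. Since each $a_j$ is entered only from $s$, this part has at most one negative arc and costs at least $-\lambda$. Symmetrically, the part after $f_i$ costs at least $-\lambda$. The path thus costs at least $2-2\lambda$, which is more than a decoy.

*Step 2: the plans that block all decoys.* Suppose that at most nine arcs block all decoys of one pair. Then no arc with ten copies is completely blocked. For each cell $i$ of the pair there are two cases.

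- Some copy of $g_i\to h_i$ survives. The second and third decoys then force all copies of $s\to a_i$ and $b_i\to t$ to be blocked. This takes four arcs. Call the cell *closed* if exactly these four are blocked.
- All four copies of $g_i\to h_i$ are blocked. The first decoy needs at least one more arc, and one suffices only if it is $p_i\to q_i$. Call the cell *open* if exactly these five are blocked.

The fourth decoy forces the second case in at least one cell of the pair. So a pair needs at least nine arcs, and nine suffice exactly when one cell is open and the other is closed.

Decoys of different pairs share no arcs, and $k=9n$. Hence exactly $2^n$ plans block all decoys. They are the plans $x^R$, where the set $R$ of open cells contains one cell of each pair.

*Step 3: the response to $x^R$.* No surviving $s$–$t$ path visits any $a_i$ or $b_i$, and none uses an arc $h_i\to g_{i+1}$. Two kinds of paths remain:

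- the paths $s\,g_ih_i\,t$ through closed cells, of cost $2\lambda=4n+2$;
- the paths through $w_0,w_1,\dots,w_{2n}$, which cross each closed cell at minimum cost 2 and must use $f_i$ in each open cell.

Under $\boldsymbol c^S$, the cheapest path of the second kind costs $4n$ if $R=S$, and at least $4n+3$ otherwise. So $x^S$ earns $n$. By Steps 1 and 2, no other plan has a minimum-cost path with an uncertain arc. We have also shown that every plan leaves an $s$–$t$ path.

*Step 4: width.* For an odd cell $i$, take the bags
$$B_1=\{s,t,w_{i-1},w_i,p_i\},\quad B_2=\{s,t,w_i,p_i,h_i\},\quad B_3=\{s,p_i,h_i,a_i,g_i\},$$
$$B_4=\{t,w_i,p_i,h_i,q_i\},\quad B_5=\{t,h_i,q_i,b_i\}.$$
Join $B_2$ to $B_1$, $B_3$ and $B_4$, and join $B_4$ to $B_5$. For an even cell, use the same bags after the exchanges $s\leftrightarrow t$, $w_{i-1}\leftrightarrow w_i$, $a_i\leftrightarrow b_i$, $p_i\leftrightarrow q_i$ and $g_i\leftrightarrow h_i$.

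For odd $i$, join the bags $B_2$ of cells $i$ and $i+1$ through the bag $\{s,t,w_i,h_i,g_{i+1}\}$. For even $i<2n$, join the bags $B_1$ of cells $i$ and $i+1$. This is a tree decomposition of width at most four, and $s$ and $t$ share a bag. ■

**Proof of Proposition 1.** For a plan that leaves the branch connected, let $\sigma$ be the sum of $2^{i-1}$ over the pairs whose free arc is blocked. Every $\sigma\in\{0,\dots,2^n-1\}$ is attainable, with any spare budget spent on direct arcs. The Follower uses the branch exactly when $\gamma+\sigma\le2^n$, and the profit is then $1+\sigma$.

Playing $\sigma=0$ reveals $\gamma$, so the Leader can act optimally from period 2.

Now let $\gamma=2^n$, so that $\tilde w^*=1$. We claim that a Greedy and Best-Case policy plays $\sigma=2^n-j$ in each period $j<2^n$. This holds for $j=1$. If it holds in period $j$, the Follower takes a direct arc, the profit is 0, and the full update leaves $\gamma\in(j,2^n]$. The best-case profit is still positive, so the policy continues. The largest $\sigma$ that can still succeed is $2^n-j-1$. This proves the claim, and the profit is zero before period $2^n$. ■

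**Proof of Theorem 2.** Playing an unsettled plan yields a path outside $L$, so this happens at most $m$ times. There are at most $2(m-1)$ tests, each with one play of a settled plan. It remains to show that all plans are settled at the end.

Let $\ell(H)$ be the length of a shortest route across the unblocked subnetwork $H$. If $F$ is a part of a parallel composition $H$, and $x\cap F=\emptyset$, then
$$\zeta(x)-\zeta(x\setminus H)\le\ell(F)-\ell(H).\tag{1}$$
Indeed, a shortest path for $x\setminus H$ either avoids $H$, and so also avoids $x$, or it can be rerouted through $F$.

Let $P$ be a shortest path of $G-x$. Define the *index* of $(x,P)$ as the largest $j$ such that both $x$ and $P$ contain an arc of $H_j$, or 0 if there is none. We show by induction that a plan of index $j$ is settled by the end of stage $j$.

A series-parallel network is a series composition of single arcs and maximal parallel compositions, and every path across it meets all of them. So index 0 implies $x=\emptyset$, which the first play settles.

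Let the index be $j\ge1$. Put $H=H_j$, and let $F$ be the part of $H$ that $P$ crosses. The parallel compositions contained in $F$ come after $H$ in the list. The observation above, applied to $F$, therefore gives $x\cap F=\emptyset$. Thus $P$ crosses $H$ at length $\ell(F)$.

Replace this crossing by a shortest route across $H$, obtaining $P'$. By (1), $P'$ is a shortest path for $x\setminus H$, and (1) holds with equality for $x$. No subnetwork contained in $H$ meets $x\setminus H$, and any other $H_i$ that meets $P'$ also meets $P$. So $(x\setminus H,P')$ has index less than $j$, and $x\setminus H$ is settled before stage $j$.

Let $x^*$ be the last plan played in the test of $F$. Just before that play, $x$ was a candidate and $x^*$ was settled. Hence
$$\hat\zeta(x)-\zeta(x\setminus H)\le\hat\zeta(x^*)-\hat\zeta(x^*\setminus H)\le\zeta(x^*)-\zeta(x^*\setminus H)\le\ell(F)-\ell(H)=\zeta(x)-\zeta(x\setminus H).$$
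So $x$ is settled. ■

**Proof of Lemma 2.** If $M$ is a single arc $f$ from $u$ to $v$, use the window $(u,v,\{f\})$. This accounts for $m$ windows. Assume from now on that $M$ has interior nodes.

*A 3-tree.* To the underlying graph of $G$, add the edge $st$ and a new node $o$ adjacent to $s$ and $t$. The treewidth remains at most three, so the result is a spanning subgraph of a 3-tree $\Gamma$ (see Bodlaender 1998). This 3-tree has $3N-3$ edges and can be built from any of its triangles. We build it from the *root* nodes $s,t,o$, adding each other node $p$ with edges to a triangle $\Delta(p)$ of earlier nodes.

The *parent* of $p$ is the latest node of $\Delta(p)$, unless $\Delta(p)$ is the root triangle, in which case $p$ has no parent. If $q$ has parent $p$, then $\Delta(q)$ arises from $\Delta(p)$ by replacing one node with $p$. We count each node among its own ancestors and descendants, and write $T_p$ for the descendants of $p$.

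By induction, $\Delta(q)$ consists of roots and ancestors of $q$, and $\Delta(q)\subseteq T_p\cup\Delta(p)$ for $q\in T_p$. Consequently, every edge that leaves $T_p$ ends in $\Delta(p)$.

*Live nodes.* Let $I$ be the set of interior nodes of $M$. Declare the roots *live*. In order of construction, declare $p$ live if $p\notin I$ and $\Delta(p)$ has at least two live nodes. All other nodes are *dead*. We use two facts.

(a) Every $s$–$t$ path in $\Gamma$ that avoids $I$ has only live nodes. To see this, let $p$ be its latest non-root node, if there is one. Both neighbors of $p$ on the path lie in $\Delta(p)$, so they are adjacent and $p$ can be bypassed. By induction on the number of nodes they are live, and hence so is $p$.

(b) If $\Delta(p)$ has at most one live node, then the same holds for $\Delta(q)$ for all $q\in T_p$, and all of $T_p$ is dead. This follows by induction from $\Delta(q)\subseteq T_p\cup\Delta(p)$.

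*The window.* Extend $I$ along $P$ to a maximal subpath of dead nodes, and call this subpath $I$ from now on. Adding dead nodes to $I$ does not change which nodes are live. Let $u$ and $v$ be the live nodes immediately before and after $I$ on $P$. Let $F$ be the set of arcs with a dead endpoint. Then (W1) holds by construction, and (W2) follows from (a). It remains to count the windows that arise in this way.

Call $p$ a *seed* if $p\in I$ and $\Delta(p)$ has at least two live nodes. The seeds determine the live nodes, and hence $F$. Let $a$ and $b$ be the ends of $I$ next to $u$ and $v$, respectively.

*Step 1: every seed is an ancestor of $a$ or $b$.* If $p$ is a seed, then $\Delta(p)$ has at most one node of $I$. So the path $I$ cannot both enter and leave $T_p$, and one of its ends lies in $T_p$.

Let $r$ be the earliest node of $I$. All earlier nodes are live, so $r$ is a seed. Since $I$ is connected and misses $\Delta(r)$, we have $I\subseteq T_r$. Let $a^*$ and $b^*$ be the deepest seeds among the ancestors of $a$ and of $b$, respectively. Both lie in $T_r$.

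*Step 2: $u$ is adjacent to $a^*$, and $v$ to $b^*$.* This is clear if $a^*=a$. Otherwise, let $q$ be the child of $a^*$ that is an ancestor of $a$.

Suppose that $\Delta(q)$ has two live nodes. As $q$ is not a seed, it is live. The triangle of the next node on the way to $a$ then also has two live nodes. Repeating this argument shows that $a$ is live, a contradiction.

So $T_q$ is dead, by (b). The live neighbor $u$ of $a$ therefore lies in $\Delta(q)$, a triangle that contains $a^*$. The argument for $v$ is the same.

*Step 3: $r$, $a^*$ and $b^*$ determine the seeds.* Let $r=p_0,p_1,\dots,p_j=a^*$ be the chain of ancestors. For $1\le i\le j$, the triangle $\Delta(p_i)$ has at least two live nodes, by (b) and because $a^*$ is a seed. It also meets $I$, because $I$ connects $a\in T_{p_i}$ to $r\notin T_{p_i}$. So it contains exactly one node $\rho_i$ of $I$, and $\rho_1=r$.

For $1\le i<j$ there are two cases. If $\rho_i\in\Delta(p_{i+1})$, then $\rho_{i+1}=\rho_i$ and $p_i\notin I$. Otherwise $\rho_{i+1}=p_i\in I$. Thus $r$ and $a^*$ determine which of the $p_i$ lie in $I$. These nodes are exactly the seeds among the ancestors of $a$. The same holds for $b$, and by Step 1 there are no other seeds.

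*Step 4: $a^*$ and $b^*$ leave at most four choices for $r$.* Let $p$ be their deepest common ancestor. By (b), $\Delta(p)$ has at most one node of $I$. Both ends of $I$ lie in $T_p$, so $I\subseteq T_p\cup\Delta(p)$. Since $r$ is an ancestor of $p$, we get $r\in\{p\}\cup\Delta(p)$.

The window is therefore determined by the ordered edges $(u,a^*)$ and $(v,b^*)$ of $\Gamma$, together with one of four choices for $r$. This gives at most $4(6N)^2=144N^2$ windows. ■

**Proof of Theorem 3.** Playing an unsettled plan adds an arc to $K$, so this happens at most $m$ times. Settled plans are played at most $k|\mathcal W|$ times. It suffices to show that after pass $j$, every plan with at most $j$ arcs is settled. For $j=0$ this follows from the first play.

Suppose that a plan $x$ with $j\ge1$ arcs is unsettled after pass $j$. Let $K_0$ be the set of observed arcs at the start of that pass. Among the shortest paths of $G-x$, choose $P$ with the fewest arcs outside $K_0$. It has at least one such arc. Let $M$ be the subpath of $P$ that begins with the first such arc and ends with the last.

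Fix $e\in x$. By induction, $G-(x\setminus\{e\})$ has a shortest path $Q_e\subseteq K_0$. This path contains $e$, because otherwise it would avoid $x$ and have length at most $\zeta(x)$, making $x$ settled.

We claim that $Q_e$ contains no interior node $w$ of $M$. If it does, then one of $Q_e[s,w]$ and $Q_e[w,t]$ avoids $e$, and hence avoids $x$. By symmetry, assume it is $Q_e[s,w]$. This is a shortest $s$–$w$ path in $G-(x\setminus\{e\})$, so it is no longer than $P[s,w]$. Following it and then $P[w,t]$ gives a walk in $G-x$ of length at most $\zeta(x)$, with fewer arcs outside $K_0$ than $P$. Removing cycles from this walk contradicts the choice of $P$.

It follows that $Q_e$ also avoids the arcs of $M$. Either each of them has an endpoint interior to $M$, or $M$ is a single arc outside $K_0$.

Let $(u,v,F)\in\mathcal W$ cover $(P,M)$. Applying (W2) to each $Q_e$ gives $x\cap F=\emptyset$. By (W1), both $P[s,u]$ and $P[v,t]$ lie in $K_0$. So $x$ is a candidate throughout the test of this window in pass $j$. As $x$ remains unsettled, throughout that test
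$$\theta(x)>\ell(P)-\ell(P[s,u])-\ell(P[v,t])=\ell(P[u,v]).$$

Let $x^*$ be the last plan played in the test. Just before that play, $\theta(x^*)\ge\theta(x)>\ell(P[u,v])$. Moreover, $x^*$ avoids $F$, which contains $P[u,v]$. Hence
$$\zeta(x^*)\le D_{x^*}(s,u)+\ell(P[u,v])+D_{x^*}(v,t)<D_{x^*}(s,t).$$
So $x^*$ was unsettled, which contradicts the stopping rule of the test. ■
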